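# On the Use of Spectral Weights for Sparse Recovery on Random Supports from Arbitrary Sets of Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report studies Basis Pursuit in the dictionary formed by an arbitrary set of $n$ rows of the Fourier matrix of a finite abelian group of order $N$. No bound on the coherence is assumed. We prove that if $m$ positions are drawn uniformly at random then, with probability at least $1-Cm^2(\log N)^C/n$, every signal supported on them has minimal $\ell_1$ norm among the signals with the same $n$ Fourier coefficients. When $N$ is prime, it is the only minimizer. Here $C$ is an absolute constant, which is large and has not been optimized. The order $m^2/n$ cannot be improved, and for general groups some dependence on $N$ is necessary. The proof assigns *a priori* weights to the frequencies. For most supports, these weights bring the cumulative coherence below one at every atom that is not nearly parallel to an atom of the support. They enter the analysis only, and the algorithm is ordinary Basis Pursuit.

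**Index Terms**

Sparse Representations, Basis Pursuit, Coherent Dictionaries, Partial Fourier Matrices, *A Priori* Weights, Weighted Cumulative Coherence.

**Contents**

- I. Introduction
- II. Recovery from a Prescribed Set of Frequencies
- III. Including *A Priori* Weights on the Frequencies
- IV. Recovery with Basis Pursuit
- V. Examples: Limits of the Recovery Bound
- VI. Conclusions
- Appendix
- References

## I. Introduction

The classical guarantees for sparse decompositions require an incoherent dictionary [2]. Many useful dictionaries contain all the translates of a waveform and are highly coherent. Divorra Escoda, Granai and Vandergheynst [1] addressed this conflict by weighting each atom by its *a priori* likelihood, and stated their recovery conditions in terms of a weighted cumulative coherence. They also observed that such conditions are pessimistic.

Their approach leaves a basic case open. If the dictionary is invariant under translations and all positions are equally likely, then all atoms receive the same weight and nothing is gained. The question is whether coherence is a real obstacle for typical signals in this case.

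For exact representations, the translates of one waveform are equivalent to a partial Fourier matrix. The known guarantees for Basis Pursuit (BP) in this setting all restrict the set of frequencies. It must be random [3], [8], or have a special form such as an interval [4], or give weakly correlated atoms [5], [6], [7]. For arbitrary dictionaries and random supports, [9] bounds the prediction error of a preconditioned estimator, but does not give exact recovery.

We remove the restriction on the frequencies by moving the weights from the atoms to the frequencies. The results, all for uniformly random positions, are the following:

- For every set of $n$ frequencies in prime length $N$, BP recovers all signals on most supports of size up to $\sqrt n/\mathrm{polylog}\,N$.
- In any finite abelian group, the same signals are $\ell_1$ minimizers, though not always the only ones. Under noise, the solution concentrates on atoms close to the support in the weighted inner product.
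- Every large set of frequencies carries weights for which the cumulative coherence of most such supports is below one, away from the near duplicates of their atoms.
- Examples show that the square root is optimal and that, for general groups, a factor depending on $N$ is needed.

The power of $\log N$ that we obtain is very large, so the results are asymptotic.

## II. Recovery from a Prescribed Set of Frequencies

We use the following notation.

- $G$ is an abelian group of order $N\ge2$, and $\Xi$ is a set of $n$ distinct characters of $G$.
- The atoms are $g_t=(\xi(t))_{\xi\in\Xi}\in\mathbb C^\Xi$ for $t\in G$, and $D\mathbf c=\sum_tc_tg_t$. Vectors are multiplied entrywise, so $g_{t+t'}=g_tg_{t'}$.
- $t_1,\dots,t_m$ are independent and uniform in $G$, and $\Gamma=\{t_1,\dots,t_m\}$.
- $\mathbb C^\Xi$ is treated as a real Euclidean space, with $\langle x,y\rangle=\mathrm{Re}\sum_\xi x_\xi\bar y_\xi$ and norm $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$.
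- For a probability vector $w$ on $\Xi$, we write $[\varphi]_w=\sum_\xi w_\xi\varphi_\xi$, $\|\varphi\|_w^2=[|\varphi|^2]_w$ and $\mathrm{Var}_w\varphi=\|\varphi-[\varphi]_w\|_w^2$.

Given $f=D\mathbf c$, BP solves
$$\min_{\mathbf b\in\mathbb C^G}\|\mathbf b\|_1\quad\text{s.t.}\quad D\mathbf b=f.\tag{1}$$

### A. Random and Consecutive Frequencies

The closest earlier results are the next two, both for $G=\mathbb Z_N$.

**Theorem 1:** (*Candès, Romberg & Tao* [3]) If $N$ is prime, any $2m$ frequencies distinguish all $m$-sparse signals. For any $N$ and $A>0$, BP recovers a fixed $m$-sparse signal from $n\ge C_Am\log N$ uniformly random frequencies with probability $1-O(N^{-A})$.

**Theorem 2:** (*Candès & Fernandez-Granda* [4]) If $\Xi=\{-f_c,\dots,f_c\}$ with $f_c\ge128$, BP recovers every signal whose spikes are at cyclic distance at least $2N/f_c$ from one another.

The first part of Theorem 1 allows arbitrary frequencies but gives no efficient algorithm.

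### B. Arbitrary Frequencies

**Definition 1:** For a probability vector $w$ on $\Xi$, let $K(t)=[g_t]_w$. The *weighted cumulative coherence* of an atom $k\in G$ with the support, and its *separation* from the support, are
$$\mu_1^w(k)=\sum_{j=1}^m|K(k-t_j)|,\qquad\rho(k)=1-\max_j|K(k-t_j)|.$$

This is a pointwise version of the measure in [1], with the weights placed inside the inner product. Changing the inner product to lower the coherence is also the idea behind dictionary preconditioning [10].

**Theorem 3:** There is an absolute constant $C$ such that the following holds with $\Lambda=C(\log_2N)^C$. For every $G$ and $\Xi$ there is a probability vector $w$ on $\Xi$, with $\max w\le\Lambda/n$, such that for every $m$, with probability at least $1-\Lambda m^2/n$, every $\mathbf c\in\mathbb C^G$ supported in $\Gamma$ has these properties:

1) $\mathbf c$ is a minimizer of (1).
2) It is the only minimizer if $N$ is prime. The same holds whenever every coset of a proper subgroup of the dual group contains fewer than $n/\Lambda$ elements of $\Xi$.
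3) If $\|f-D\mathbf c\|\le\eta\sqrt n$, and $\mathbf b$ minimizes $\|\mathbf b\|_1$ subject to $\|f-D\mathbf b\|\le\eta\sqrt n$, then $\sum_k\rho(k)|b_k|\le\Lambda\sqrt m\,\eta$.

The theorem exchanges the roles in Theorem 1: the frequencies are arbitrary and the positions are random. The amplitudes and phases may depend on the positions.

Points 1) and 2) also apply to the dictionary of all translates of any waveform in $\mathbb C^G$. The Fourier transform turns its constraint into that of (1), with $n$ equal to the rank of the dictionary.

## III. Including *A Priori* Weights on the Frequencies

Throughout Sections III and IV we set
$$L=\lceil\log_2N\rceil,\qquad\epsilon=L^{-430},\qquad\zeta=L^{-420},\qquad\delta=\frac{m^2}{\epsilon^{25}n}.$$
We assume that $L$ exceeds a large absolute constant and that $\delta\le1$. Otherwise Theorem 3 is void for $C$ large. Thus $N\ge n\ge\epsilon^{-25}$ and $\delta\ge1/N$.

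### A. Influence on the Cumulative Coherence

**Theorem 4:** Under these assumptions there is a probability vector $w$, depending only on $G$ and $\Xi$, with $\max w\le1/(\epsilon^{12}n)$, such that with probability at least $1-2\delta$,
$$\mu_1^w(k)\le1-\zeta\quad\text{for all }k\in G\text{ with }\rho(k)\ge L^{-28}.\tag{2}$$

The idea of the proof is as follows. We choose a Gaussian field with spectrum in $\Xi$ whose peaks are as low as possible, in a suitable normalization. If (2) failed often, an atom could be assembled from pieces of several random atoms. Each piece defines another field, whose peaks cannot be too low. Placing all the pieces at their peaks would then produce a peak that is too high.

### B. Preliminary Propositions

Let $\gamma$ be the standard Gaussian measure on $\mathbb C^\Xi=\mathbb R^{2n}$, and let KL denote relative entropy.

**Proposition 1:**

1) (*Prékopa* [11]) If $Q$ is convex and the $x_a$ are finitely many vectors, then $\ln\gamma\{X\in Q:\langle X,x_a\rangle\le\beta_a\ \forall a\}$ is concave in $(\beta_a)$.
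2) (*Anderson* [12]) Adding an independent random vector to a centered Gaussian vector does not increase the probability of a symmetric convex set.
3) (See [13].) Let $\gamma_*$ be $\gamma$ conditioned on a convex set of positive measure, and let $\Phi$ be 1-Lipschitz. Then $\mathrm{Var}_{\gamma_*}\Phi\le1$, and $|\mathbb E_\pi\Phi-\mathbb E_{\gamma_*}\Phi|\le\sqrt{2\,\mathrm{KL}(\pi\|\gamma_*)}$ for every probability measure $\pi$.

**Lemma 1:** Let $\tau>0$, and let $\psi:G\to[0,\infty)$ have mean square at most $(\tau/m)^2$. With probability at least $1-N^{-3}$,
$$\sum_j\min\{\tau,\psi(k-t_j)\}\le4L\tau\quad\text{for all }k\in G.$$

The proof is in the Appendix.

To account for phases, let $q=4/\epsilon$ and $H=G\times\mathbb Z_q$, so that $|H|\le N^2$. For $a=(t,s)\in H$ put $g_a=e^{2\pi is/q}g_t$. Multiplication by $g_a$ preserves $\gamma$. For $v\in\mathbb C^\Xi$ and $\ell\ge1$, define
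$$Q(v,\beta)=\{X:\langle X,vg_a\rangle\le\beta\ \ \forall a\in H\},\qquad\lambda_\ell(v)=\min\{\beta\ge0:\gamma(Q(v,\beta))\ge e^{-\ell}\}.$$
The set $Q(v,\beta)$ is convex and $H$-invariant. It is also symmetric, because $q$ is even.

A union bound gives $\lambda_\ell(v)\le L\|v\|$. The covariance of the field $a\mapsto\langle X,vg_a\rangle$ is linear in $|v|^2$. By Proposition 1.2, it follows that $\lambda_\ell(v)\le\lambda_\ell(v')$ whenever $|v|\le|v'|$ entrywise.

### C. Choice of the Weights

Put
$$M=\lfloor\epsilon^{20}n\rfloor,\qquad\ell'=M/\epsilon^4,\qquad B=\epsilon^6\sqrt n.$$
For nonempty $S\subset\Xi$, let $d_S(t)\in[0,\pi]$ be the largest angle between $\xi(t)$ and $\xi'(t)$ over $\xi,\xi'\in S$. This function is symmetric and subadditive, and its nonzero values are at least $2\pi/N$.

**Lemma 2:** There are $u\in[0,1]^\Xi$ and $\ell\ge1$, with $\ell+\ell'\le M/\epsilon^6$, for which the following holds. Write
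$$\lambda=\lambda_\ell(u),\qquad w=\frac{u^{3/2}}{\sum_\xi u_\xi^{3/2}},\qquad d=d_{\mathrm{supp}\,u},\qquad\mathcal N(\varphi)=[|\varphi|^{3/2}]_w^{2/3}.$$

1) For every $\varphi\in\mathbb C^\Xi$, $\ \lambda_{\ell+\ell'}(u\varphi)+B\|u\varphi\|_\infty\ge(1-\epsilon)(\lambda+B)\,\mathcal N(\varphi)$.
2) We have $\|u\|^2\ge\epsilon^{12}n\ge M/\epsilon^8$, $\ \|u\|/2\le\lambda\le L\|u\|$, $\ B\le2\epsilon L^2\lambda$ and $\max w\le1/(\epsilon^{12}n)$.
3) For every $t\in G$, $\ 1-|K(t)|\ge d(t)^2/L^8$.

*Proof:* We measure the sizes of the Bohr sets of $S$ (see [14]) by
$$\Theta(S)=\int_{1/N}^{\pi}\ln\#\{t:d_S(t)\le x\}\,\frac{dx}{x}\ \in[0,L^2].$$
This quantity can only increase when $S$ shrinks. For $v\ne0$ let
$$J_\ell(v)=\frac{\lambda_\ell(v)+B\|v\|_\infty}{\|v\|_{3/2}}\,e^{-\Theta(\mathrm{supp}\,v)/L^2},\qquad R(\ell)=\inf_vJ_\ell(v).$$
The function $R$ is nonincreasing. Testing $v=1$ for the upper bound, we have
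$$\epsilon^6n^{-1/6}/e\le R(\ell)\le2Ln^{-1/6}.$$
The ratio of these bounds is below $e^L$. Hence some $\ell=k\ell'$ with $1\le k\le2L/\epsilon$ satisfies $R(\ell)<(1+\epsilon)R(\ell+\ell')$. Choose $u\ge0$ with $\max u=1$ and $J_\ell(u)\le(1+\epsilon)R(\ell+\ell')$. Whenever $u\varphi\ne0$, this gives
$$\lambda_{\ell+\ell'}(u\varphi)+B\|u\varphi\|_\infty\ge(1-\epsilon)(\lambda+B)\,\mathcal N(\varphi)\,e^{(\Theta(\mathrm{supp}\,u\varphi)-\Theta(\mathrm{supp}\,u))/L^2}.\tag{3}$$
The exponential is at least one, which proves 1).

For 2), the bound $J_\ell(u)\le4Ln^{-1/6}$ implies $\sum u_\xi^{3/2}\ge n(\epsilon^6/12L)^{3/2}$. Suppose that $\|u\|\le B/(\epsilon L^2)$, and take $\varphi$ with $u\varphi=\min(u,1/2)$. At most $4\|u\|^2$ entries of $u$ change, so
$$\mathcal N(\varphi)\ge1-\frac{4\|u\|^2}{\sum u_\xi^{3/2}}\ge1-\epsilon.$$
Then 1) gives $\lambda+B/2\ge(1-\epsilon)^2(\lambda+B)$. This is impossible, because $\lambda\le L\|u\|\le B/(\epsilon L)$. Therefore $\|u\|>B/(\epsilon L^2)\ge B$, and $\max w\le\|u\|^{-2}\le1/(\epsilon^{12}n)$.

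Averaging $\langle X,ug_a\rangle^2$ over $a$ shows that $\frac12\sum u_\xi^2|X_\xi|^2\le\lambda^2$ on $Q(u,\lambda)$. Thus
$$e^{-\ell}\le e^{\lambda^2}\prod_\xi(1+u_\xi^2)^{-1}\le e^{\lambda^2-\|u\|^2/2}.$$
Since $\|u\|^2\ge4\ell$, we get $\|u\|\le2\lambda$, and 2) follows.

For 3), let $S=\mathrm{supp}\,u$ and $D_0=d(t)>0$. Choose a unit complex number $s$ with $K(t)=s|K(t)|$. Let $S'$ be the set of $\xi\in S$ for which $\xi(t)$ is within angle $D_0/(2L^2)$ of $s$. We claim that $w(S')<1-L^{-3}$.

Suppose not. Let $F(x)$ and $F'(x)$ be the logarithms appearing in $\Theta(S)$ and $\Theta(S')$. For $x<D_0/2$, the set $\{d_S\le x\}$ and its translate by $t$ are disjoint. Both lie in $\{d_{S'}\le x+D_0/L^2\}$, so $F'(x+D_0/L^2)\ge F(x)+\ln2$. Consequently
$$\int_{D_0/4}^{D_0/2}(F'-F)\,dx\ge\frac{D_0}{4}\ln2-\frac{D_0}{L^2}\ln N\ge\frac{D_0}{8},$$
and $\Theta(S')\ge\Theta(S)+1/4$. Taking $\varphi=\mathbf 1_{S'}$ in (3) gives $1\ge(1-\epsilon)(1-L^{-3})e^{1/(4L^2)}$, which is false. The claim yields
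$$1-|K(t)|\ge L^{-3}\Big(1-\cos\frac{D_0}{2L^2}\Big)\ge D_0^2/L^8.\qquad\blacksquare$$

From now on, $u,\ell,\lambda,w$ and $d$ are fixed. If a random vector $z$ has an $H$-invariant law, orthogonality of characters makes $\mathbb E\,z\otimes z$ diagonal. Since $u\le1$, such a vector satisfies
$$|z|\le Au\ \text{entrywise}\quad\Longrightarrow\quad\|\mathbb E\,z\otimes z\|_F\le A^2\|u\|.\tag{4}$$

### D. Atoms Correlated with Several Positions

**Definition 2:** Let $1\le r\le4L$. A law $\nu$ of $(a_0,a_1,\dots,a_r)\in H^{r+1}$ is *admissible* if:

- it is invariant under simultaneous translation of all the $a_i$;
- for each $I\subset\{1,\dots,r\}$ with $|I|\ge2$, the law of $(a_i)_{i\in I}$ has density at most $(\epsilon\sqrt M)^{|I|}$ with respect to the uniform law.

Under such a law each $a_i$ is uniform, and is independent of the vector of all differences $a_j-a_i$.

A *pool* is an array $\mathcal A=(a_{il})_{1\le i\le r,\,1\le l\le M}$ of independent uniform elements of $H$. Let $\chi$ be the density of $(a_1,\dots,a_r)$. We define a random measure by
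$$\nu_{\mathcal A}(F)=M^{-r}\sum_{l_1,\dots,l_r}\chi(a_{1l_1},\dots,a_{rl_r})\;\mathbb E_\nu[F\mid a_i=a_{il_i},\ 1\le i\le r].$$
Its mean is $\nu$. The next lemma is a form of Hoeffding's decomposition [15], and is proved in the Appendix.

**Lemma 3:** Let $\nu$ be admissible. Let $F$ take values of norm at most $A$ in a Euclidean space, and put $F_i(a)=\mathbb E_\nu[F\mid a_i=a]$. Then
$$\nu_{\mathcal A}(F)=\mathbb E_\nu F+\frac1M\sum_{i,l}\big(F_i(a_{il})-\mathbb E_\nu F\big)+\mathcal R.$$
The three terms are orthogonal in mean square, and $\mathbb E\|\mathcal R\|^2\le(r\epsilon A)^2/M$.

The central estimate is the following. In it, $\varphi_i$ is the average piece that the atom $a_0$ takes from the atom $a_i$.

**Lemma 4:** Let $\nu$ be admissible, let $\varphi_i=\mathbb E_\nu\,g_{a_0-a_i}$, and let $\sigma=1+\zeta-\sum_{i=1}^r\mathcal N(\varphi_i)$. Then $\sigma\ge0$. Moreover, there are real subspaces $U_{\mathcal A}$, with $\mathbb E\dim U_{\mathcal A}\le L^{63}M$, such that
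$$\mathbb E\,\nu_{\mathcal A}\big(\mathrm{dist}(ug_{a_0},U_{\mathcal A})^2\big)\le(4L^2\sigma+L^{-60})\|u\|^2.\tag{5}$$

*Proof:* *Step 1: fields with many peaks.* Let $v_i=u\varphi_i$. For $\beta\in[0,\lambda]^r$ let $Q_\beta=Q(u,\lambda)\cap\bigcap_iQ(v_i,\beta_i)$. Choose $\beta$ to maximize the upper semicontinuous function
$$\ln\gamma(Q_\beta)-\frac{\ell'}{r\lambda}\sum_i\beta_i.$$
Each $v_i$ is a convex combination of the vectors $ug_a$, so $Q_{(\lambda,\dots,\lambda)}=Q(u,\lambda)$. Comparison with this point gives $\gamma(Q_\beta)\ge e^{-\ell-\ell'}$. By Lemma 2,
$$\beta_i\ge\lambda_{\ell+\ell'}(v_i)\ge\lambda\big(\mathcal N(\varphi_i)-3\epsilon L^2\big).\tag{6}$$

Let $\gamma_*$ be $\gamma$ conditioned on $Q_\beta$. For every $i$ and every $A\subset H$,
$$\gamma_*\{\langle X,v_ig_a\rangle\le\beta_i-\epsilon\lambda\ \ \forall a\in A\}\le\exp\Big(-\frac{\epsilon\ell'}{r}\,\frac{|A|}{|H|}\Big).\tag{7}$$
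Indeed, the left side does not change when $A$ is translated. By Proposition 1.1, it can only grow when the thresholds are averaged over all translations. That averaging replaces $\beta_i$ by $\beta_i-\epsilon\lambda|A|/|H|$ for every $a$. If this number is negative the set is empty. Otherwise (7) follows from the maximality of $\beta$.

*Step 2: placing the peaks on a pool.* On $Q_\beta$, the deficits $e_{il}(X)=\beta_i-\langle X,v_ig_{a_{il}}\rangle$ lie in $[0,2\lambda]$. Let $\pi_{\mathcal A}$ have density
$$\exp\Big(\Psi-\frac1{\epsilon\lambda}\sum_{i,l}e_{il}\Big)$$
with respect to $\gamma_*$, where $\Psi$ is the normalizing constant.

Insert the elements of the pool one at a time, starting from $\Psi=0$. Each insertion increases $\Psi$ by at most $2/\epsilon$. The current measure $\pi$ therefore always has density at most $e^{2rM/\epsilon}$. Before inserting $a_{il}$, let
$$A=\Big\{a:\ \pi\big(\langle X,v_ig_a\rangle>\beta_i-\epsilon\lambda\big)<\frac1{2|H|}\Big\}.$$
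By a union bound, the event in (7) has $\pi$-probability at least $1/2$. Hence $|A|/|H|\le3r^2\epsilon^2$.

Inserting an element outside $A$ increases $\Psi$ by at most $1+\ln(2|H|)$. The mean increase is thus at most $1+\ln(2N^2)+6r^2\epsilon\le2L$. Writing $\mathrm{KL}=\mathrm{KL}(\pi_{\mathcal A}\|\gamma_*)$, we obtain
$$\mathbb E\Big[\mathrm{KL}+\frac1{\epsilon\lambda}\sum_{i,l}\mathbb E_{\pi_{\mathcal A}}e_{il}\Big]=\mathbb E\Psi\le8L^2M.\tag{8}$$

*Step 3: the height at $a_0$.* Let $x_{\mathcal A}$ be the mean of $\pi_{\mathcal A}$. Since $\gamma_*$ is centered, Proposition 1.3 and (8) give $\mathbb E\|x_{\mathcal A}\|^2\le16L^2M$.

Apply Lemma 3 to $F=ug_{a_0}$. Here $\mathbb E_\nu F=0$ and $F_i(a)=v_ig_a$. By Cauchy–Schwarz,
$$|\mathbb E\langle x_{\mathcal A},\mathcal R\rangle|\le4Lr\epsilon\|u\|\le32L^2\epsilon\lambda.$$
Using (8) and then (6),
$$0\le\mathbb E\,\nu_{\mathcal A}\big(\lambda-\langle x_{\mathcal A},ug_{a_0}\rangle\big)\le\lambda-\sum_i\beta_i+40L^2\epsilon\lambda\le\sigma\lambda.\tag{9}$$
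The first inequality holds because $x_{\mathcal A}\in Q(u,\lambda)$. Thus $\sigma\ge0$.

*Step 4: the subspace.* Let $T$ map $X$ to the function $\langle X,ug_{a_0}\rangle$ in $L^2(\nu_{\mathcal A})$, and let $S=T^*T$. Put $s^2=\|u\|^2/(L^{63}M)$. Let $U_{\mathcal A}$ be spanned by the eigenvectors of $S$ with eigenvalues above $s^2$. The dimension bound follows from $\mathbb E\,\mathrm{tr}\,S=\|u\|^2$.

Let $\Pi$ be the orthogonal projection onto $(TU_{\mathcal A})^\perp$, and let $S'=T^*\Pi T$. The left side of (5) equals $\mathbb E\,\mathrm{tr}\,S'$. The function $\Phi(X)=\|\Pi(TX-\lambda)\|$ is $s$-Lipschitz. If $\Sigma\preceq I$ is the covariance of $\gamma_*$, Proposition 1.3 gives
$$\mathrm{tr}(\Sigma S')\le\mathbb E_{\gamma_*}\Phi^2\le2\,\mathbb E_{\pi_{\mathcal A}}\Phi^2+s^2(4\,\mathrm{KL}+1).$$
On $Q_\beta$ we have $0\le\lambda-TX\le2\lambda$. By (8) and (9), the right side has mean at most $4\lambda^2\sigma+33L^{-61}\|u\|^2$.

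A Gaussian law maximizes entropy for a given covariance. Therefore
$$\ell+\ell'\ge\mathrm{KL}(\gamma_*\|\gamma)\ge\tfrac12\mathrm{tr}(\Sigma-I-\ln\Sigma)\ge\tfrac14\|I-\Sigma\|_F^2.$$
Together with (4), this gives
$$\mathbb E\,\mathrm{tr}((I-\Sigma)S')\le\mathrm{tr}((I-\Sigma)\,\mathbb ES)\le2\sqrt{\ell+\ell'}\,\|u\|\le2\epsilon\|u\|^2.$$
Adding the two trace bounds and using $\lambda\le L\|u\|$ proves (5). ∎

### E. Proof of Theorem 4

*Proof:* *Step 1: an admissible law.* The mean square of $|K|$ is at most $\max w\le\delta\epsilon^{13}/m^2$. So Lemma 1 applies to $|K|$ with $\tau=\zeta/(4L)$. On the resulting event, for every $k$, the $r=\min(m,4L)$ largest terms of $\mu_1^w(k)$ account for all but $\zeta$ of the sum.

Suppose that, with probability at least $\delta$, this event holds and (2) fails. It suffices to reach a contradiction.

Condition on this happening, and select a violating $k$. Put $a_0=(k,0)$. Let $a_1,\dots,a_r$ be the positions of the $r$ largest terms, with phases chosen so that $\kappa_i=[g_{a_0-a_i}]_w$ has argument at most $\pi/q$ in modulus. Finally, translate all the $a_i$ by one independent uniform element of $H$. The resulting law $\nu$ satisfies, almost surely,
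$$\mathrm{Re}\,\kappa_i\ge(1-\zeta)|\kappa_i|,\qquad\sum_i\mathrm{Re}\,\kappa_i\ge1-3\zeta,\qquad|\kappa_i|\le1-L^{-28}.\tag{10}$$

A union bound over the selected indices shows that $(a_i)_{i\in I}$ has density at most $(mq)^{|I|}/\delta$. We also have $3m^2q^2/\delta\le\epsilon^2M$. Hence every translation invariant law $\nu'\le3\nu$ is admissible.

*Step 2: the pieces are nearly constant.* The function $|x|^{3/2}-\frac38|x|^2$ is convex on the unit disc. Also $x^{3/2}-y^{3/2}\le\frac32(x-y)$ for $0\le y\le x\le1$. By Jensen's inequality,
$$\mathcal N(\varphi)\ge|[\varphi]_w|+\tfrac14\mathrm{Var}_w\varphi\qquad\text{whenever }|\varphi|\le1.$$
For each $\nu'$ as above, $[\varphi_i]_w=\mathbb E_{\nu'}\kappa_i$. Lemma 4 and (10) therefore give
$$\sigma\le4\zeta,\qquad\mathrm{Var}_w\varphi_i\le16\zeta,\qquad\mathbb E_{\nu'}\sum_i\mathrm{Re}\,\kappa_i\le1+\zeta.\tag{11}$$

*Step 3: the remainder is not small.* Let $E=\{\xi:u_\xi^2\le L^{30}\|u\|^2w_\xi\}$, so that $w(E^c)\le L^{-30}$. Define
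$$Z=g_{a_0}-\sum_i\kappa_ig_{a_i},\qquad z=u\mathbf 1_EZ.$$
Then $|Z|\le r+1$, and $[|Z|]_w\ge[Z\bar g_{a_0}]_w=1-\sum_i|\kappa_i|^2$. By (10) and (11), the last quantity has $\nu$-mean at least $L^{-28}/2$.

Point 1) of Lemma 2 gives
$$L\|z\|+(r+1)B\ge(1-\epsilon)\lambda\big([|Z|]_w-(r+1)L^{-30}\big).$$
Taking means, we get $\mathbb E_\nu\|z\|\ge\lambda L^{-29}/4$. Thus
$$\mathbb E_\nu\|z\|^2\ge L^{-58}\|u\|^2/64.\tag{12}$$

*Step 4: the remainder has no preferred direction.* Write $z\bar g_{a_i}=y_i-y_i'$, where
$$y_i=u\mathbf 1_E(g_{a_0-a_i}-\kappa_i),\qquad y_i'=\sum_{j\ge1,\ j\ne i}\kappa_j\,u\mathbf 1_Eg_{a_j-a_i}.$$
By (11) and the definition of $E$, every translation invariant $\nu'\le3\nu$ satisfies $\|\mathbb E_{\nu'}y_i\|\le4L^{-195}\|u\|$.

Fix a unit vector $x$ and let $\psi=\langle y_i,x\rangle/(2\|u\|)$. This function is translation invariant and takes values in $[-1,1]$. Apply the last bound to $\nu$ and to the law proportional to $(2+\psi)\nu$. It gives $\|\mathbb E_\nu\psi y_i\|\le20L^{-195}\|u\|$, and so
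$$\mathbb E_\nu\langle y_i,x\rangle^2\le40L^{-195}\|u\|^2.$$
Next, $a_j-a_i$ has density at most $\epsilon^2M$. Orthogonality of characters gives $\mathbb E_\nu\langle y_i',x\rangle^2\le r^2\epsilon^2M$.

Hence the second moment matrix of $z\bar g_{a_i}$ has operator norm at most $81L^{-195}\|u\|^2$. Its trace is at most $(r+1)^2\|u\|^2$, and it is orthogonally conjugate to $\mathbb E_\nu[z\otimes z\mid a_i]$. Lemma 3 with $F=z\otimes z$, together with (4), now yields
$$\begin{aligned}M\,\mathbb E\|\nu_{\mathcal A}(z\otimes z)\|_F^2&\le M(r+1)^4\|u\|^2+81r(r+1)^2L^{-195}\|u\|^4+r^2\epsilon^2(r+1)^4\|u\|^4\\&\le L^{-190}\|u\|^4.\end{aligned}\tag{13}$$

*Step 5: the contradiction.* Let $U'$ be the sum of $\mathbf 1_EU_{\mathcal A}$ and the complex span of the vectors $u\mathbf 1_Eg_{a_{il}}$. Then $\mathbb E\dim U'\le2L^{63}M$. On the support of $\nu_{\mathcal A}$ we have $\mathrm{dist}(z,U')\le\mathrm{dist}(ug_{a_0},U_{\mathcal A})$. By (5) and (11),
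$$\mathbb E\,\nu_{\mathcal A}(\mathrm{dist}(z,U')^2)\le2L^{-60}\|u\|^2.$$
By Cauchy–Schwarz and (13), the projection onto $U'$ satisfies
$$\mathbb E\,\nu_{\mathcal A}(\|\Pi_{U'}z\|^2)\le\big(\mathbb E\dim U'\cdot\mathbb E\|\nu_{\mathcal A}(z\otimes z)\|_F^2\big)^{1/2}\le L^{-60}\|u\|^2.$$
Therefore $\mathbb E_\nu\|z\|^2\le3L^{-60}\|u\|^2$, which contradicts (12). ∎

## IV. Recovery with Basis Pursuit

Theorem 4 controls the atoms that are far from the support. For the nearby atoms we follow the idea of [4]: we interpolate the signs and cancel the derivatives. Here the derivatives are taken along a Bohr set. All vectors in this section are restricted to $\mathrm{supp}\,w$.

### A. The Local Directions

Fix $\xi_0\in\mathrm{supp}\,w$ and let $G_0=\{t:d(t)\le L^{-10}\}$. For $t\in G_0$ write $g_t=\xi_0(t)e^{i\theta_t}$, where $\theta_t$ is real and $|\theta_t|\le d(t)$. Let $V$ be the complex span of the constant $1$ and the vectors $\theta_t$.

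**Lemma 5:** We have $\dim V\le L+1$, and $\|v\|_\infty\le L^5\|v\|_w$ for all $v\in V$.

*Proof:* Suppose that $L+1$ of the $\theta_t$ were linearly independent. Their subset sums would be distinct vectors with entries in $(-\pi,\pi)$. They would correspond to $2^{L+1}>N$ distinct elements of $G$, which is impossible.

Let $v$ be in the real span of the $\theta_t$, with $\|v\|_\infty=1$. Expand it in a basis chosen among the $\theta_t$, and round the coefficients to integers. This gives $v'$ with $\|v-v'\|_\infty\le L^{-9}$, and $t'\in G$ with $g_{t'}=\xi_0(t')e^{iv'}$. In particular $d(t')\ge1/2$. By Lemma 2,
$$\tfrac14L^{-8}\le1-|K(t')|\le\tfrac12\mathrm{Var}_wv'.$$
Hence $(\mathrm{Var}_wv)^{1/2}\ge L^{-4}/2$. For every real constant $c$,
$$\|v+c\|_\infty\le|[v+c]_w|+2\le5L^4\|v+c\|_w.$$
Taking real and imaginary parts completes the proof. ∎

### B. The Dual Certificate

**Lemma 6:** With probability at least $1-4\delta$, the $t_j$ are distinct and the following holds. For all unit complex numbers $s_1,\dots,s_m$ there is $h$, with $\|h\|_w^2\le2m$, such that $P(k)=[hg_k]_w$ satisfies
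$$P(t_j)=s_j,\qquad|P(k)|\le1-\tfrac12\zeta\rho(k)\quad\text{for all }k\in G.\tag{14}$$

*Proof:* For $t\in G_0$ let $R_t=e^{i\theta_t}-1-i\theta_t$. With suprema over vectors of $V$ of unit $w$-norm, define
$$\alpha(x)=\sup|[g_xvv'v'']_w|,\qquad\psi_t(x)=d(t)^{-2}\sup|[g_xvR_t]_w|\quad(d(t)>0).$$
Expand in a real orthonormal basis of $V$, and use orthogonality of characters and Lemma 5. This shows that both functions have mean square at most $L^{30}\max w\le\delta\epsilon^{12}/m^2$. Taylor's formula gives $\psi_t\le\alpha/2+L^{-10}/6$.

By Markov's inequality, outside an event of probability $\delta$ we have $\alpha(t_j-t_i)\le\zeta/L^3$ for all $i\ne j$. Then $\psi_t(t_j-t_i)\le L^{-10}$, and the $t_j$ are distinct because $\alpha(0)\ge1$.

Apply Lemma 1 to $\alpha$ with $\tau=\zeta/L^3$ and with $\tau=1$, and to each $\psi_t$ with $\tau=L^{-10}$. Outside a further event of probability $(N+2)N^{-3}\le\delta$, for all $j,k,t$,
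$$\sum_{i\ne j}\alpha(t_j-t_i)\le\frac{4\zeta}{L^2},\qquad\sum_i\min\{1,\alpha(k-t_i)\}\le4L,\qquad\sum_{i\ne j}\psi_t(t_j-t_i)\le4L^{-9}.\tag{15}$$
Assume also that (2) holds.

Let $\Pi_V$ be the $w$-orthogonal projection onto $V$. We seek $h=\sum_iv_i\bar g_{t_i}$, with $v_i\in V$, such that
$$\Pi_V(hg_{t_j})=v_j+\sum_{i\ne j}\Pi_V(v_ig_{t_j-t_i})=s_j\quad\text{for all }j.\tag{16}$$
By the first bound in (15), a Neumann series solves this system with $\|v_j-s_j\|_w\le8\zeta/L^2$. Since $1\in V$, we get $P(t_j)=s_j$. Also $\|h\|_w^2=\sum_js_j[\bar v_j]_w\le2m$.

Suppose first that $k-t_j\notin G_0$ for every $j$. Lemma 2 gives $\rho(k)\ge L^{-28}$. By (2) and (15),
$$|P(k)|\le\mu_1^w(k)+\frac{8\zeta}{L^2}\cdot4L\le1-\zeta/2.$$

Now let $k=t_j+t$ with $t\in G_0$. By (16), $hg_{t_j}-s_j$ is orthogonal to $1$ and to $\theta_t$. Thus
$$|P(k)|\le|K(t)|+|[(hg_{t_j}-s_j)R_t]_w|\le|K(t)|+\Big(\frac{4\zeta}{L^2}+8L^{-9}\Big)d(t)^2.$$
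By Lemma 2, this is at most $1-d(t)^2/(2L^8)$. Since $\rho(k)\le1-|K(t)|\le d(t)^2/2$, (14) follows. ∎

### C. Proof of Theorem 3

*Proof:* Take $C$ so large that $\Lambda\ge4\epsilon^{-25}$, and work on the event of Lemma 6. Choose $s_j$ with $s_jc_{t_j}=|c_{t_j}|$. For any $\mathbf b$,
$$\sum_kb_kP(k)=\|\mathbf c\|_1+[hD(\mathbf b-\mathbf c)]_w.$$
Combining this with (14) and the bound on $\max w$ gives
$$\|\mathbf b\|_1-\|\mathbf c\|_1\ge\frac\zeta2\sum_k\rho(k)|b_k|-\frac{\sqrt{2m}}{\epsilon^6\sqrt n}\,\|D(\mathbf b-\mathbf c)\|.\tag{17}$$
Point 1) is the case $D\mathbf b=D\mathbf c$. In point 3) we have $\|\mathbf b\|_1\le\|\mathbf c\|_1$ and $\|D(\mathbf b-\mathbf c)\|\le2\eta\sqrt n$, so it follows as well.

For point 2), suppose that $|K(t)|=1$ for some $t\ne0$. Then $\mathrm{supp}\,w$ lies in a coset of the proper subgroup $\{\xi:\xi(t)=1\}$. But $\mathrm{supp}\,w$ has at least $\epsilon^{12}n\ge\max(2,n/\Lambda)$ elements, so either hypothesis excludes this.

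Hence $\rho(k)>0$ outside $\Gamma$, and by (17) every minimizer is supported in $\Gamma$. Finally, point 1) shows that no nonzero vector supported in $\Gamma$ lies in $\ker D$. The minimizer is therefore unique. ∎

## V. Examples: Limits of the Recovery Bound

### A. Consecutive Frequencies

**Proposition 2:** Let $G=\mathbb Z_N$, $\Xi=\{0,\dots,n-1\}$, $N\ge4\pi n$ and $m\ge2$. Point 1) of Theorem 3 fails with probability at least $m^2/(m^2+8\pi n)$.

*Proof:* Consider the signal with values $1$ and $-1$ at two positions $t\ne t'$. If it is a minimizer, duality gives a trigonometric polynomial of degree below $n$ that is bounded by one on the grid and takes these two values.

By Bernstein's inequality, this polynomial is bounded by $2$ on the circle and its derivative is bounded by $2n$. The cyclic distance between $t$ and $t'$ is then at least $N/(2\pi n)$.

Each pair $t_i,t_j$ is at a nonzero distance below this value with probability at least $1/(2\pi n)$. These events are pairwise independent, and the expected number that occur is some $x\ge m^2/(8\pi n)$. By the second moment inequality, at least one occurs with probability at least $x/(1+x)$. ∎

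Thus, up to the factor $\Lambda$, no set of frequencies is worse for BP than an interval of the same size.

### B. Independent Frequencies

Let $G=\mathbb Z_2^n$, and let $\Xi$ be the $n=\log_2N$ coordinate characters. The atoms are the vertices of the cube, so the value of (1) for a real $f$ is $\|f\|_\infty$.

Take $m=\lceil\log_2n\rceil+2$. Some sign vector $s$ differs from every row of the matrix $(g_{t_1},\dots,g_{t_m})$ and from the negative of every row. Then $\|\sum_js_jg_{t_j}\|_\infty<m$.

Point 1) therefore fails whenever the $t_j$ are distinct, which happens with probability tending to one. For general groups, $\Lambda$ must be at least of order $\log N/(\log\log N)^2$.

## VI. Conclusions

For uniformly random positions and sparsity up to $\sqrt n/\mathrm{polylog}\,N$, coherence does not prevent exact recovery from $n$ Fourier coefficients in prime length. The reason is that every large set of frequencies admits weights under which the cumulative coherence of a typical support is below one, except at near duplicates of its atoms. Those near duplicates are governed by a space of logarithmic dimension, and can be treated by interpolation.

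Several questions remain. The proof gives $\Lambda=O((\log N)^{10750})$, far from the lower bound of Section V-B, and it has no content at practical sizes. We do not know how to compute the weights efficiently. BP does not need them, but a greedy algorithm based on Theorem 4 would. Finally, the argument uses the entrywise product of characters, so it does not cover dictionaries generated by noncommutative groups.

## Appendix

*Proof of Lemma 1:* Fix $k$ and let $Y=\sum_j\min\{1,\psi(k-t_j)/\tau\}$. This is a sum of independent variables in $[0,1]$, and $\mathbb EY\le1$. Hence $\mathbb Ee^Y\le e^{e-1}$ and $\Pr(Y>4L)\le e^{2-4L}\le N^{-4}$. A union bound over $k$ concludes. ∎

*Proof of Lemma 3:* On $H^r$ with the uniform law, let $\tilde F=\chi\,\mathbb E_\nu[F\mid a_1,\dots,a_r]$. Write its orthogonal decomposition $\tilde F=\sum_I\tilde F_I$, where $\tilde F_I$ depends only on the coordinates in $I$ and has mean zero in each of them.

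The averages of the $\tilde F_I$ over the pool remain orthogonal, and have mean squares $M^{-|I|}\,\mathbb E\|\tilde F_I\|^2$. The terms with $|I|\le1$ are those displayed in the lemma, because each $a_i$ is uniform.

For $|I|\ge2$, let $\chi_I$ be the density of $(a_i)_{i\in I}$. The conditional mean of $\tilde F$ given these coordinates has norm at most $A\chi_I$. So
$$\mathbb E\|\tilde F_I\|^2\le A^2\,\mathbb E\chi_I^2\le A^2(\epsilon\sqrt M)^{|I|}.$$
Summing over $I$,
$$\mathbb E\|\mathcal R\|^2\le A^2\sum_{|I|\ge2}(\epsilon/\sqrt M)^{|I|}\le(r\epsilon A)^2/M.\qquad\blacksquare$$
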